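# Models as Referees: Minimax Bounds for Knowledge Graph Evaluation Under Unknown Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge graph completion (KGC) models are scored on test sets from which many true facts are missing. Yang, Lin and Zhang showed, for an idealized predictor, that this distorts filtered metrics, and they asked for a more fundamental remedy. We study arbitrary rankers under missing rates that are unknown and may differ between queries. We assume that test queries are independent and that the observed answers of each query are an unbiased sample of its true answers. Sampling bias adds an explicit error term.

Our method lets the competing models referee one another. For **every** ranking metric, we determine within a factor of 12 the smallest worst-case error with which its closed-world value can be estimated from many queries. This error is governed by an explicit modulus of the metric, evaluated at the error of the best model in the pool. For model strength, a net recall that extends the notion of Yang et al., the refereed winner has at most 3 times the loss of the best model, up to sampling error. A randomized combination of models achieves factor 2. Both factors are optimal in the worst case, which has one observed answer per query. In contrast, when sparsity varies widely, no score based only on a model's own test ranks can always separate an almost perfect model from an almost useless one.

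## 1 Introduction

A KGC model answers a query by ranking entities. It is evaluated by the ranks of the known test answers, after the other known answers are filtered out. True answers that are missing from the knowledge graph (KG) cannot be filtered, so they count against the model. Yang et al. [2022] identified two consequences. **Metric degradation** means that reported scores flatten as models improve. **Metric inconsistency** means that a stronger model can receive a lower score.

Their analysis assumes a predictor that recognizes each answer with a fixed probability, and a single missing rate. They left open the treatment of realistic predictors and of more general correlations, and the existence of a more fundamental solution.

The obstacle is that a few test answers do not reveal how many others are missing. However, a benchmark also holds the rankings of all competing models. Suppose model $A$ ranks all true answers first. A test answer $e$ then certifies every entity above it in $A$. To evaluate another model $B$, we treat these entities as true and record how much $B$'s total score increases when $e$ is added to them. We call $A$ the *referee* and the increase the *credit* of $e$. The credits telescope, so their mean over the true answers is exactly the closed-world score of $B$. Table 1 gives an example for mean reciprocal rank (MRR).

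**Table 1.** The true answers are $a,b,c$, and one of them is observed. The referee ranks $(a,b,c,x)$ and $B$ ranks $(b,x,a,c)$. The closed-world filtered MRR of $B$ is $2/3$.

| observed answer | $a$ | $b$ | $c$ | mean |
|---|---|---|---|---|
| reported reciprocal rank | 1/3 | 1 | 1/4 | 19/36 |
| credit | 1/3 | 7/6 | 1/2 | **2/3** |

Real referees make mistakes, and we do not know which ones are good. The key observation is that filtered MRR is supermodular in the answer set. Hence every referee errs in the same direction in expectation, and we can take the strictest one.

Our contributions are as follows. We state them here for unbiased sampling within queries and omit sampling error.

1. The refereed score bounds the closed-world score of a supermodular metric from above. Its slack is controlled by the error of the *best* model in the pool (Theorem 4.1).
2. If the best model has small closed-world loss $\varepsilon$, the optimal worst-case guarantee for selection is $3\varepsilon$ for strength and $\Theta(\varepsilon\log(1/\varepsilon))$ for mean average precision (MAP). For filtered MRR with at most $N$ answers it is $\Theta(\min\{1,N\varepsilon\})$. Combining models improves $3\varepsilon$ to the optimal $2\varepsilon$ (Theorems 4.2–4.4).
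3. For every metric, one modulus determines the minimax estimation error within a factor of 12 (Theorem 5.1). This quantifies the trade-off with focus-on-top that Yang et al. proposed.
4. Cross-checking MRR with less top-heavy metrics can fail completely when sparsity varies widely (Theorem 6.1).

## 2 Background and related work

**KG evaluation.** The filtered protocol is due to Bordes et al. [2013]. Zhou et al. [2022] study its sensitivity to missing labels through manual pooling. Yang et al. [2022] propose log-MRR and $p$-MRR as checks on MRR. Mohamed et al. [2020] reweight facts by popularity. Moon et al. [2026] combine rank transformations with popularity weights and analyze the result under the open-world assumption. Each of these metrics scores a model from its own ranks.

**Missing labels.** Unfiltered recall is unbiased when positives are missing at random [Steck, 2010]. Schultheis and Babbar [2021] give unbiased estimators of general multilabel losses when propensities are known. Claesen et al. [2015] bound performance curves given the fraction of hidden positives. We assume no such knowledge.

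The closest work is Cohen et al. [2024], who learn *set-valued* predictors from one random positive label per input. For the mean of precision and recall losses they achieve factor 5 and prove a lower bound of 1.05. A set-valued predictor declares how many answers it believes there are, and their algorithms use this number. A ranker declares no cutoff. We also estimate the closed-world score of every model, for every metric, in addition to selecting one.

**Tools.** The marginal-vector inequality is due to Edmonds [1970] and Shapley [1971], and its extremal property to Lovász [1983]. Testing a candidate against every competitor follows Yatracos [1985]. Factors 3 and 2 also separate selection from aggregation in density estimation [Bousquet et al., 2019], although our loss and observations are different. Our aggregation argument follows the idea of defensive forecasting [Vovk et al., 2005]. The rule for MAP adapts the truncated log-ratio of Cohen et al. [2024]. Section 5 uses the modulus viewpoint of Donoho and Liu [1991], the extension formula of McShane [1934], and the adaptation method of Lepski [1990].

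## 3 Open-world problem with unknown sparsity

We fix the training KG and remove training answers from the candidates. Each query has $V$ candidates. A model $A$ ranks them as $(a_1,\dots,a_V)$, with prefixes $A_j=\{a_1,\dots,a_j\}$ and $A_0=\emptyset$. A *pool* $\mathcal A$ of $M$ models is fixed before testing.

**Definition 3.1 (World).** A world is a distribution of triples $(q,S,Y)$. Here $q$ is everything visible about a query, including the models' rankings. The set $S$ contains its full test answers, with $|S|\le N$. The nonempty set $Y\subseteq S$ contains its observed test answers. The evaluator sees $n$ independent copies of $(q,Y)$.

Taking $N=V$ imposes no restriction on $S$.

**Definition 3.2 (Bias).** Let $e$ be uniform in $Y$. The bias of a world is
$$\tau=\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(e\mid q,S),\ \mathrm{Unif}(S)\big).$$

Suppose the answers of a query go missing independently with a common probability, and we keep the queries with $Y\ne\emptyset$. Then $\tau=0$, even if this probability depends arbitrarily on $(q,S)$. Correlation between missingness and predictions *within* a query is measured by $\tau$.

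**Definition 3.3 (Metric).** A metric is a real function $F$ on subsets of the positions $[V]=\{1,\dots,V\}$, with $F(\emptyset)=0$ and $F(\{r\})\in[0,1]$. Let $F_B(S)$ be its value on the positions of $S$ in $B$. The *closed-world value* and the *loss* of $B$ are
$$m(B)=\mathbb E\frac{F_B(S)}{|S|},\qquad L(B)=1-m(B).$$
The *reported value* is $\mathbb E[F_B(Y)/|Y|]$.

For $U=\{r_1<\dots<r_s\}$, our main examples are the following.

- **Filtered metrics.** $F(U)=\sum_i h(r_i-i+1)$, where $h\ge0$ is nonincreasing and nonconstant, with $h(1)=1$. Put $\theta=\max_r\,(h(r)-h(r+1))$. The function $h$ is convex for MRR ($1/r$), $p$-MRR ($r^{-p}$), log-MRR ($1/\log_2(r+1)$) and Hits@1. For convex $h$ we have $\theta=1-h(2)$.
- **MAP.** $F(U)=\sum_i i/r_i$.
- **$\lambda$-strength**, for $\lambda\ge1$. $F(U)=\max_{0\le j\le V}\big(|U\cap[j]|-\lambda|[j]\setminus U|\big)$.

The last metric is the net benefit of adding the best prefix to the KG, when a false fact costs $\lambda$ true ones. For $\lambda\ge N$ it equals filtered Hits@1. *Strength* alone means $\lambda=1$.

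In the prediction model of Yang et al., $\lambda$-strength tends to their parameter $\ell$ as $V\to\infty$ with $N$ fixed. Indeed, the recognized answers come first, and with probability tending to one no other answer is in the first $2N$ positions.

The loss for strength plays a special role. We write it as
$$d(A)=\mathbb E\min_j\frac{|S\,\triangle\,A_j|}{|S|},\qquad \eta^*=\min_{A\in\mathcal A}d(A).$$
The question is:

> *How well can closed-world values be estimated, and models be chosen, when nothing is known about the sparsity?*

Two worlds are *indistinguishable* if $(q,Y)$ has the same law in both. In that case, for every $n$, any estimator is off by half the gap between their values with probability at least $1/2$ in one of them. Likewise, if the worlds order two models oppositely, any rule picks the worse model with probability at least $1/2$ in one of them.

For a confidence parameter $\delta\in(0,1)$, we write
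$$\xi=\sqrt{\frac{\ln(4M^2/\delta)}{2n}},\qquad \zeta=\tau+\xi.$$
For a function $f$ on candidates, $f(U)$ means $\sum_{e\in U}f(e)$.

## 4 Theoretical analysis of refereed evaluation

Proofs are collected in Appendix A.1.

### 4.1 Correcting degradation

**Definition 4.1.** A metric is *$\Lambda$-supermodular* if both of the following hold:

- the gain $F(U\cup\{e\})-F(U)$ is nondecreasing in $U$, for $e\notin U$;
- $F(I\cup J)\le F(I)+F(J)+\Lambda|J|$ for all disjoint $I,J$ with $|I|\le N$.

**Lemma 4.1 (Supermodular metrics).** Filtered metrics with convex $h$ are $N\theta$-supermodular. MAP is $(1+\ln N)$-supermodular, and $\lambda$-strength is $(1+\lambda)$-supermodular.

**Definition 4.2 (Refereed score).** For a $\Lambda$-supermodular metric, referee $A$ gives $B$ the credit
$$\psi_{B|A}(a_j)=\min\big\{F_B(A_j)-F_B(A_{j-1}),\ \ F_B(\{a_j\})+\Lambda\big\}.$$
The refereed score of $B$ is
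$$\hat R(B)=\min_{A\in\mathcal A}\ \frac1n\sum_{t=1}^n\frac{\psi_{B|A}(Y_t)}{|Y_t|}.$$

A credit takes three evaluations of the metric and uses no information about sparsity. Credits lie in $[0,b]$ with $b=1+\Lambda$. For $\lambda$-strength we may take $b=1+\lambda$, and no bound on $|S|$ is needed.

**Lemma 4.2 (Referee inequality).** For a $\Lambda$-supermodular metric, any rankings $A,B$ and any $S$ with $|S|\le N$,
$$F_B(S)\ \le\ \psi_{B|A}(S)\ \le\ F_B(S)+\Lambda\min_j|S\triangle A_j|.$$

The left inequality holds however bad the referee is. The right one uses the referee's best cutoff, although the credits never refer to it.

**Theorem 4.1 (Accuracy of the refereed score).** For a $\Lambda$-supermodular metric, with probability at least $1-\delta$, every $B\in\mathcal A$ satisfies
$$-b\zeta\ \le\ \hat R(B)-m(B)\ \le\ \Lambda\eta^*+b\zeta .$$

Thus one good model in the pool corrects the scores of all models, and it need not be identified. When the pool contains no good model, we still obtain a valid interval.

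**Corollary 4.1 (Sharp interval).** Let the metric be $\Lambda$-supermodular with $N=V$, and let $\tau=0$. For every referee $A$,
$$\mathbb E\frac{F_B(Y)}{|Y|}\ \le\ m(B)\ \le\ \mathbb E\frac{\psi_{B|A}(Y)}{|Y|}.$$
Suppose also that $|Y|=1$ and that $A$ ranks entities by decreasing $P(Y=\{e\}\mid q)$. Then every point of this interval is the value of $B$ in some indistinguishable world with zero bias.

The best possible referee in this setting is therefore the best predictor of the observed answers.

### 4.2 Bounding inconsistency

**Theorem 4.2 (Selection).** Suppose some model in the pool has loss at most $\varepsilon$ in the metric considered. Each of the following holds with probability at least $1-\delta$.

**(a)** For $\lambda$-strength, a maximizer $\hat B$ of $\hat R$ satisfies
$$L(\hat B)\le(2+\lambda)\varepsilon+2(1+\lambda)\zeta.$$

**(b)** For a filtered metric with convex $h$, a maximizer $\hat B$ of $\hat R$ satisfies
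$$L(\hat B)\le(N+1)\varepsilon+2(1+N\theta)\zeta.$$

**(c)** For MAP, a pairwise rule that is given $\varepsilon\in(0,1]$ selects $\hat B$ with
$$L(\hat B)\le4\big(2+\ln(1/\varepsilon)\big)(\varepsilon+\zeta).$$

In (a) and (c), the number of queries needed does not depend on $V$, on $N$ or on the sparsity. The next theorem gives matching lower bounds. For $\lambda$-strength it shows that the coefficients of both $\varepsilon$ and $\tau$ are exact.

**Theorem 4.3 (Unavoidable inconsistency).** Let $\varepsilon>0$. In each case below, for sufficiently large $V$, there are two models and two indistinguishable worlds with $|Y|=1$ as follows. In the first world $L(A)\le\varepsilon$ and $L(B)\ge\bar L$. In the second, the roles of $A$ and $B$ are exchanged.

**(a)** For $\lambda$-strength, the bias is at most a given $\tau\ge0$, and $\bar L$ is any number below $(2+\lambda)\varepsilon+2(1+\lambda)\tau$. This requires that the latter quantity is at most 1 and that $N$ is sufficiently large.

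**(b)** For a filtered metric with convex $h$ and any $N$, the bias is zero and $\bar L=N\theta\min\{\varepsilon,1/(N+1)\}$.

**(c)** For MAP with $\varepsilon\le1/2$ and $N$ sufficiently large, the bias is zero and $\bar L=\varepsilon\ln(1/\varepsilon)$.

### 4.3 Combining models

We can do better if the output need not belong to the pool. The idea is to construct a ranker to which every referee gives almost full credit.

**Theorem 4.4 (Aggregation).** Consider $\lambda$-strength, and suppose some model in the pool has loss at most $\varepsilon$. From $n$ queries one can construct a randomized ranker whose expected loss is at most
$$(1+\lambda)\Big(\varepsilon+\tau+\sqrt{\tfrac{\ln M}{2n}}\Big).$$
Conversely, let $0<\varepsilon\le1/(1+\lambda)$ and $\gamma>0$. For sufficiently large $N=V$ there is a finite pool with the following property. For every $n$ and every procedure that outputs a ranker, some world with $\tau=0$, $|Y|=1$ and best loss at most $\varepsilon$ forces expected loss at least $(1+\lambda)\varepsilon-\gamma$.

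## 5 Relationship between focus-on-top and evaluation error

We now drop supermodularity, so that Hits@$K$ and all other metrics are covered. The additive part of a metric is unbiased when $\tau=0$. What matters is the remainder
$$F^\circ(U)=F(U)-\sum_{r\in U}F(\{r\}).$$

**Definition 5.1 (Focus modulus).** For $\eta\ge0$, let
$$\omega(\eta)=\max\ \mathbb E\,\frac{|F^\circ(U)-F^\circ(U\setminus W)|}{|U|}.$$
The maximum is over random pairs $W\subseteq U\subseteq[V]$ with $1\le|U|\le N$ and $\mathbb E[|W|/|U|]\le\eta$.

The modulus measures how far the non-additive part of the score can move when a fraction $\eta$ of the answers turn out to be false. For filtered metrics it is large because one false entity near the top demotes every answer below it.

**Theorem 5.1 (Minimax error of every metric).** Let $F$ be any metric and let $\eta\in(0,1]$.

**(a)** There are a pool $\{A,B\}$ and two indistinguishable worlds with $\tau=0$, $|Y|=1$ and $\eta^*\le\eta$ in which the values $m(B)$ differ by $\omega(\eta)$.

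**(b)** For any pool there is an estimator $\hat m$, depending on $F$, $N$ and $\eta$, with the following guarantee. In every world with $\eta^*\le\eta$, with probability at least $1-\delta$,
$$\max_{B\in\mathcal A}|\hat m(B)-m(B)|\le6\,\omega(\eta)+\Big(1+\frac{10\,\omega(\eta)}{\eta}\Big)\zeta.$$

**(c)** Let $\tau=0$, and let $\xi'$ be $\xi$ with $\delta/n$ in place of $\delta$. There is an estimator that is not given $\eta$ and has maximum error at most $28\,\omega(\eta)+2\xi'$, with probability at least $1-\delta$, whenever $\eta\ge\max\{\eta^*,10\xi'\}$.

In particular, for $\tau=0$, a fixed pool size $M\ge2$ and $n\to\infty$, the minimax error lies between $\omega(\eta)/2$ and $6\,\omega(\eta)$.

**Corollary 5.1 (Moduli of common metrics).** Let $\eta\in(0,1]$.

**(a)** For a filtered metric, $\omega(\eta)\le\min\{1,(N-1)\theta\eta\}$. Equality holds for $\eta\le1/N$, provided $\theta=h(K)-h(K+1)$ for some $K\le V-N+1$.

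**(b)** For MAP, $\omega(\eta)\le\eta(2+\ln(1/\eta))$ and $\liminf_{N\to\infty}\omega(\eta)\ge\eta\ln(1/\eta)$.

**(c)** For $\lambda$-strength, $\omega(\eta)\le(1+\lambda)\eta$. Equality holds in the limit $N\to\infty$ when $(1+\lambda)\eta\le1$.

So for small $\eta^*$, the width $\Lambda\eta^*$ in Theorem 4.1 is asymptotically optimal for $\lambda$-strength. For filtered MRR it is optimal up to the factor $N/(N-1)$. Table 2 summarizes the results.

**Table 2.** Worst-case bounds for $\tau=0$, $n\to\infty$ and small $\eta,\varepsilon$. The first two rows let $N\to\infty$.

| metric | $\omega(\eta)$ | selection: achievable | selection: unavoidable |
|---|---|---|---|
| $\lambda$-strength | $(1+\lambda)\eta$ | $(2+\lambda)\varepsilon$ | $(2+\lambda)\varepsilon$ |
| MAP | $\Theta(\eta\ln(1/\eta))$ | $4\varepsilon(2+\ln(1/\varepsilon))$ | $\varepsilon\ln(1/\varepsilon)$ |
| filtered MRR | $(N-1)\eta/2$ | $(N+1)\varepsilon$ | $N\varepsilon/2$ |
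| filtered Hits@1 | $(N-1)\eta$ | $(N+1)\varepsilon$ | $N\varepsilon$ |

Replacing MRR by log-MRR or $p$-MRR only changes the constant $\theta$. The factor $N$ remains. Replacing it by strength or MAP removes this factor.

The lower bounds above use one observed answer per query. Weaker versions survive with many.

**Proposition 5.1 (Many observed answers).** Restrict to worlds in which $Y$ is a uniform $k$-subset of $S$.

**(a)** Let $h$ be convex, $k<N$ and $\eta\le1/(N-1)$. There are two indistinguishable worlds with $\eta^*\le\eta$ in which the filtered value of a model differs by $(N-1)\theta\eta/2$.

**(b)** For every $k$, if $N$ and $V$ are unrestricted, no selection rule guarantees a factor below 2 for $\lambda$-strength.

## 6 An artificial world on which rank-based scores fail

The refereed score of one model depends on the rankings of the others. We now show that a model's own test ranks are not enough. Call a score *rank-based* if it is a function of the sets of positions that the model assigns to $Y_1,\dots,Y_n$. This includes all raw and filtered metrics, and any combination of them. It also includes their popularity-weighted versions when all facts have equal weight.

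**Theorem 6.1 (Failure of rank-based scores).** Fix $k\ge1$. For each integer $t\ge3$ there are two models $A,B$ and a world with $V=kt^t$, $\tau=0$ and $|Y|=k$ such that:

1. every rank-based score has the same distribution for $A$ and for $B$;
2. as $t\to\infty$, $m(A)\to1$ and $m(B)\to0$ for $\lambda$-strength, for MAP, and for every filtered metric with $h(r)\to0$.

In a variant of this world, statement 2 still holds, and the reported value of each such filtered metric is strictly higher for $B$ once $t$ is large.

Agreement among MRR, Hits@$K$, log-MRR and $p$-MRR therefore gives no guarantee when sparsity varies this widely. In the same world, Theorem 4.2(a) shows that for large $t$ refereed strength selects $A$ from $O(\log(1/\delta))$ queries.

## 7 Conclusion and future work

Under unknown sparsity and unbiased sampling within queries, the worst-case accuracy of evaluation is determined, up to a constant, by the focus modulus of the metric and the error of the best available model. Refereeing attains this accuracy. For strength it also attains the optimal factors for selection and aggregation.

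The results have limits. For filtered MRR the upper bound is informative only when $\eta^*=O(1/N)$, and Corollary 5.1 shows that every method shares this limit in the worst case. Large bias within queries also defeats every selection rule in the worst case, by Theorem 4.3(a). We claim no efficient implementation for Theorems 4.4 and 5.1, and we report no experiments. The exact factors for $k\ge2$ observed answers remain open, as does the size of the refereed slack on real benchmarks.

## References

- A. Bordes, N. Usunier, A. García-Durán, J. Weston, O. Yakhnenko. Translating embeddings for modeling multi-relational data. NeurIPS, 2013.
- O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. COLT, 2019.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- M. Claesen, J. Davis, F. De Smet, B. De Moor. Assessing binary classifiers using only positive and unlabeled data. arXiv:1504.06837, 2015.
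- L. Cohen, Y. Mansour, S. Moran, H. Shao. Probably approximately precision and recall learning. arXiv:2411.13029, 2024.
- D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1990.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- E. McShane. Extension of range of functions. *Bulletin of the AMS*, 1934.
- A. Mohamed, S. Parambath, Z. Kaoudi, A. Aboulnaga. Popularity agnostic evaluation of knowledge graph embeddings. UAI, 2020.
- S. Moon, J. Kang, Y. Ko. Generalized rank-based evaluation for knowledge graph completion: perspectives, framework, and analyses. arXiv:2606.08921, 2026.
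- E. Schultheis, R. Babbar. Unbiased loss functions for multilabel classification with missing labels. arXiv:2109.11282, 2021.
- L. Shapley. Cores of convex games. *International Journal of Game Theory*, 1971.
- H. Steck. Training and testing of recommender systems on data missing not at random. KDD, 2010.
- V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.
- H. Yang, Z. Lin, M. Zhang. Rethinking knowledge graph evaluation under the open-world assumption. NeurIPS, 2022.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.
- Y. Zhou et al. Re-thinking knowledge graph completion evaluation from an information retrieval perspective. arXiv:2205.04105, 2022.

## A Appendix

### A.1 Proofs

#### A.1.1 A sampling bound

Let $f$ be a function on candidates, depending on $q$, with values in a fixed interval of length $b$. Put $\hat f=\frac1n\sum_t f(Y_t)/|Y_t|$. By Definition 3.2,
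$$\big|\mathbb E\hat f-\mathbb E[f(S)/|S|]\big|\le b\tau. \tag{1}$$
Hoeffding's inequality gives $P(|\hat f-\mathbb E\hat f|>b\xi)\le2e^{-2n\xi^2}=\delta/(2M^2)$. So for any $M^2$ such functions, with probability at least $1-\delta/2$, all of them satisfy
$$\big|\hat f-\mathbb E[f(S)/|S|]\big|\le b\zeta. \tag{2}$$

#### A.1.2 Lemma 4.1

Supermodularity is equivalent to nonnegativity of all mixed second differences. It is also equivalent to $F(U)+F(U')\le F(U\cup U')+F(U\cap U')$.

*Filtered metrics.* Write
$$F(U)=\sum_r\mathbf 1[r\in U]\,u_r(U),\qquad u_r(U)=h(r-|U\cap[r-1]|).$$
The function $u_r$ is a nondecreasing convex function of a count, so it is nondecreasing and supermodular. Consider a mixed second difference of the $r$-th summand. If it involves $r$, it is a first difference of $u_r$. Otherwise it is $\mathbf 1[r\in U]$ times a second difference of $u_r$. Both are nonnegative.

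When disjoint sets $I,J$ are merged, each cross pair lowers the filtered rank of its later member by one. Hence, even without convexity,
$$0\le F(I\cup J)-F(I)-F(J)\le\theta|I||J|. \tag{3}$$

*MAP.* We have $F(U)=\sum_{u\le v,\ u,v\in U}1/v$, whose mixed second differences are positive. Moreover,
$$F(I\cup J)-F(I)-F(J)=\sum_{u\in I,\,v\in J}\frac1{\max(u,v)}\le|J|(1+\ln N).$$

*Strength.* We have $F(U)=\max_j\big((1+\lambda)|U\cap[j]|-\lambda j\big)$. Let $i$ and $j$ be maximizers for $U$ and $U'$, and assume $i\le j$. Checking each position gives
$$|U\cap[i]|+|U'\cap[j]|\le|U\cap U'\cap[i]|+|(U\cup U')\cap[j]|.$$
This proves supermodularity. Every one-element gain lies in $[0,1+\lambda]$ and $F\ge0$, which gives $\Lambda=b=1+\lambda$. ∎

#### A.1.3 Lemma 4.2

Write $F$ for $F_B$ and $\psi$ for $\psi_{B|A}$. Let $g(a_j)=F(A_j)-F(A_{j-1})$, so that $g(A_j)=F(A_j)$. Build an arbitrary set $U$ by adding its elements in the order of $A$. By supermodularity, adding $a_j$ gains at most $g(a_j)$. Thus
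$$F(U)\le g(U)\quad\text{for all }U. \tag{4}$$

For the left inequality, let $W=\{e\in S:\psi(e)<g(e)\}$. Then
$$\psi(S)\ge F(S\setminus W)+\sum_{e\in W}\big(F(\{e\})+\Lambda\big)\ge F(S).$$
The last step adds the elements of $W$ one at a time and uses Definition 4.1.

For the right inequality, fix $j$ and put $I=S\cap A_j$ and $J=A_j\setminus S$. By (4) and Definition 4.1,
$$\psi(I)\le g(I)=F(I\cup J)-g(J)\le F(I\cup J)-F(J)\le F(I)+\Lambda|J|.$$
Also $\psi(S\setminus I)\le\sum_{e\in S\setminus I}F(\{e\})+\Lambda|S\setminus I|$. Supermodularity gives $F(I)+\sum_{e\in S\setminus I}F(\{e\})\le F(S)$. Adding the two bounds yields $\psi(S)\le F(S)+\Lambda|S\triangle A_j|$. ∎

#### A.1.4 Theorem 4.1 and Corollary 4.1

Lemma 4.2 gives
$$m(B)\le\mathbb E[\psi_{B|A}(S)/|S|]\le m(B)+\Lambda d(A).$$
Apply (2) to all pairs $(A,B)$ and minimize over $A$. This proves the theorem. Together with (1), the same display gives the upper endpoint in the corollary.

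For the lower endpoint, fix $(q,S)$ and form $g$ from an ordering that has $S$ as a prefix. By (4) and $\tau=0$,
$$\mathbb E\Big[\frac{F_B(Y)}{|Y|}\,\Big|\,q,S\Big]\le\frac{g(S)}{|S|}=\frac{F_B(S)}{|S|}.$$

The world with $S=Y$ attains the lower endpoint. For the upper one, let $\mu_j=P(Y=\{a_j\}\mid q)$ and $\mu_{V+1}=0$. Take $S=A_j$ with probability $j(\mu_j-\mu_{j+1})$, and observe a uniform element of $S$. This element is $a_i$ with probability $\mu_i$, so the world is indistinguishable from the given one. Since $S$ is always a prefix of $A$, Lemma 4.2 holds with equality. Mixtures of the two worlds give all intermediate values. ∎

#### A.1.5 Theorem 4.2

Let $A^*$ have loss at most $\varepsilon$. By Theorem 4.1, a maximizer of $\hat R$ satisfies
$$L(\hat B)\le\varepsilon+\Lambda d(A^*)+2b\zeta.$$

**(a)** Since $\lambda\ge1$, we have $d(A^*)\le\varepsilon$. Now use $\Lambda=b=1+\lambda$.

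**(b)** Cut $A^*$ just before its first false entity, or at the end if there is none. Each omitted answer has filtered rank at least 2 and so loses at least $\theta$. Hence $d(A^*)\le\varepsilon/\theta$. Now use $\Lambda=N\theta$.

**(c)** Let $T=1+\ln(1/\varepsilon)$, and let $r_A(e)$ be the position of $e$ in $A$. Let $\phi_{A,B}(e)$ be $\ln(r_B(e)/r_A(e))$ clipped to $[-T,T]$. The rule selects $\hat B$ minimizing $\max_A\hat\phi_{A,B}$.

Fix $S$, and let $i_A(e)$ be the index of $e$ within $S$ in the order of $A$. Put
$$x=\ln\frac{r_B}{i_B}\ge0,\qquad y=\ln\frac{r_A}{i_A}\ge0,\qquad z=\ln\frac{i_B}{i_A}.$$
Then $\ln(r_B/r_A)=x+z-y$. The number $v=\min(x,1)+\min(z,T-1)$ is at most both $x+z$ and $T$. Therefore
$$\phi_{A,B}\ge\max(-T,v-y)\ge v-\min(y,2T).$$

We average this over $e\in S$. Both indices run through $1,\dots,|S|$, so $z$ has mean zero. Since $z\le\ln(|S|/i_A)$, the mean of $(z-T+1)_+$ is at most
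$$\int_0^1\big(\ln(1/u)-T+1\big)_+\,du=e^{1-T}=\varepsilon.$$
Next, $\min(x,1)\ge1-e^{-x}$. From $1-e^{-y}\ge y/(1+y)$ we get $\min(y,2T)\le(2T+1)(1-e^{-y})$. The means of $e^{-x}$ and $e^{-y}$ are the average precisions of $B$ and $A$. Hence
$$\mathbb E[\phi_{A,B}(S)/|S|]\ge L(B)-(2T+1)L(A)-\varepsilon.$$

Put $\kappa=(2T+2)\varepsilon+2T\zeta$. By (2), $\hat\phi_{A^*,B}\ge L(B)-\kappa$ for all $B$. Antisymmetry gives $\max_B\hat\phi_{B,A^*}\le\kappa$. By the choice of $\hat B$, it follows that $\hat\phi_{A^*,\hat B}\le\kappa$. Thus $L(\hat B)\le2\kappa\le4(T+1)(\varepsilon+\zeta)$. ∎

#### A.1.6 Theorem 4.3

Take disjoint blocks $X,Z,C,D$ with $|X|=|Z|=w$, $|C|=s-w$ and $|D|\ge2s$. Let the rankings be
$$A=(X,C,D,Z),\qquad B=(Z,C,D,X).$$
Put $\varepsilon_0=w/(s+w)$. In the first world, $S=X\cup C$ with probability $1-\varepsilon_0$. Otherwise $S$ is a uniform singleton in $Z$. One uniform answer is observed. The second world exchanges $X$ and $Z$.

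In both worlds the observation is uniform on $X\cup C\cup Z$ and the bias is zero. By symmetry we only analyze the first. There $A$ is perfect on $X\cup C$, so $L(A)\le\varepsilon_0$.

**(b)** Take $w=1$ and $s=N$. When $S=X\cup C$, model $B$ puts a false entity first. Hence $L(B)\ge\theta N/(N+1)=N\theta\varepsilon_0$. If $\varepsilon<\varepsilon_0$, use this query with probability $\varepsilon/\varepsilon_0$, and otherwise use a query on which both models are perfect.

**(c)** Let $w,s\to\infty$ with $\varepsilon_0\uparrow\varepsilon$. On $X\cup C$, the loss of $B$ is at least $\frac1s\sum_{r=w+1}^s w/r$. On singletons its mean loss tends to 1. So in the limit
$$L(B)\ge\varepsilon\ln\frac{1-\varepsilon}{\varepsilon}+\varepsilon>\varepsilon\ln\frac1\varepsilon,$$
where the last step uses $\varepsilon\le1/2$.

**(a)** A prefix of $B$ that reaches $X$ contains all of $D$. Therefore
$$F_B(X\cup C)=\max\{0,\ s-(1+\lambda)w\}. \tag{5}$$
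On singletons the mean loss of $B$ is $1-1/w$. For $\tau=0$, letting $w,s\to\infty$ with $\varepsilon_0\uparrow\varepsilon$ gives $L(B)\to(1+\lambda)\varepsilon+\varepsilon$.

For $\tau>0$, choose positive rationals $\varepsilon'<\varepsilon$ and $\tau'<\tau$. Let $s\to\infty$ with
$$\frac ws=x:=\frac{\varepsilon'+2\tau'}{1-\varepsilon'}.$$
The hypothesis gives $(1+\lambda)x\le1$. Draw $z$ uniformly from $Z$. With probability $\varepsilon'$, set $S=Y=\{z\}$. Otherwise set $S=X\cup C\cup\{z\}$ and observe:

- $z$, with probability $\tau'/(1-\varepsilon')$;
- a uniform element of $X$, with probability $(\varepsilon'+\tau')/(1-\varepsilon')$;
- a uniform element of $C$, with probability $1-x$.

The observation is uniform within each block and has mass $\varepsilon'+\tau'$ on both $X$ and $Z$. So exchanging $X$ and $Z$ gives an indistinguishable world.

The bias tends to $\tau'$, and $L(A)\le\varepsilon'+1/(s+1)$. Adding $z$ changes (5) by at most $1+\lambda$. Hence
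$$L(B)\to(1-\varepsilon')(1+\lambda)x+\varepsilon'=(2+\lambda)\varepsilon'+2(1+\lambda)\tau'.$$
Take $\varepsilon',\tau'$ close to $\varepsilon,\tau$, and then take $s$ large. ∎

#### A.1.7 Theorem 4.4

*Upper bound.* Let $b=1+\lambda$. For $\lambda$-strength, Lemma 4.2 holds for sets of every size.

Fix a query $q$ and a probability vector $p$ on $\mathcal A$. Given any distribution $\mu$ on candidates, let $B$ sort them by decreasing $\mu$. Then $\mu=\sum_jc_j\mathbf 1_{B_j}$ with $c_j\ge0$ and $\sum_jjc_j=1$. For every $A$, Lemma 4.2 gives
$$\mathbb E_{e\sim\mu}\psi_{B|A}(e)=\sum_jc_j\psi_{B|A}(B_j)\ge\sum_jc_jF_B(B_j)=1.$$
By the minimax theorem for finite games, there is a distribution $\pi(q,p)$ on rankings such that
$$\sum_Ap(A)\,\mathbb E_{B\sim\pi(q,p)}\psi_{B|A}(e)\ge1\quad\text{for every }e. \tag{6}$$

Process the queries in order, with weights $p_t(A)\propto\exp\big(-\frac1b\sqrt{8\ln M/n}\,\sum_{u<t}z_u(A)\big)$, where
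$$z_t(A)=\mathbb E_{B\sim\pi(q_t,p_t)}\frac{\psi_{B|A}(Y_t)}{|Y_t|}\in[0,b].$$
The exponential weights bound [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2] states that, for every such sequence,
$$\sum_t\langle p_t,z_t\rangle\le\min_A\sum_tz_t(A)+b\sqrt{(n/2)\ln M}.$$
By (6), the left side is at least $n$.

Let $A^*$ have $d(A^*)\le\varepsilon$, and let $m_t$ be the closed-world value of the randomized ranker $\pi(\cdot,p_t)$. By (1) and Lemma 4.2, the expectation of $z_t(A^*)$ given the past is at most $m_t+b\varepsilon+b\tau$. Therefore
$$\mathbb E\,\frac1n\sum_tm_t\ge1-b\Big(\varepsilon+\tau+\sqrt{\tfrac{\ln M}{2n}}\Big).$$
We output $\pi(\cdot,p_t)$ for a uniformly random $t$.

*Lower bound.* Use a single $q$ with candidates $[V]$. Put $w=\lfloor\varepsilon V\rfloor$ and $x=w/V$. For each $w$-subset $W$, the pool contains a model that ranks $W$ last.

In world $P_W$, the answer set is $[V]\setminus W$ with probability $1-x$. Otherwise it is a uniform singleton in $W$. One uniform answer is observed. The best loss is at most $x$, and the observation is uniform on $[V]$ for every $W$.

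Choose $W$ uniformly. The output ranking $B$ is then independent of $W$. By Hoeffding's inequality for sampling without replacement [Hoeffding, 1963] and a union bound, with probability at least $1-Ve^{-2V^{1/3}}$ we have $|W\cap B_j|\ge xj-V^{2/3}$ for all $j$. Since $bx\le1$,
$$\mathbb E\,F_B([V]\setminus W)=\mathbb E\max_j\big(j-b|W\cap B_j|\big)\le(1-bx)V+o(V).$$
The large answer set contributes $F_B([V]\setminus W)/V$ to the value, and the singletons contribute at most $1/V$. So the loss averaged over $W$ is at least $b\varepsilon-o(1)$, uniformly over procedures and $n$. Some $W$ attains this average. ∎

#### A.1.8 Theorem 5.1

**(a)** Let the query be a maximizing random pair $(U,W)$ from Definition 5.1. Let $B$ be the identity ranking. Let $A$ rank $U\setminus W$ first and $W$ next. For each query consider two laws of $S$:

- *merged:* $S=U$;
- *split:* $S=U\setminus W$ with probability $1-|W|/|U|$, and $S=\{e\}$ with probability $1/|U|$ for each $e\in W$.

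Under both laws, a uniform element of $S$ is uniform on $U$. Under both, $S$ is a prefix of $A$ except with probability at most $|W|/|U|$. The two values of $B$ differ by $|F^\circ(U)-F^\circ(U\setminus W)|/|U|$.

One world uses, for each query, the law with the larger value. The other uses the law with the smaller value. Both have $d(A)\le\eta$, and their values $m(B)$ differ by $\omega(\eta)$.

**(b)** The function $\omega$ is the value of a finite linear program. It is concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$. A supporting line at $\eta$ gives $c,T\ge0$ with $c+T\eta=\omega(\eta)$ and $\omega(x)\le c+Tx$ for all $x$. Thus
$$|F^\circ(U)-F^\circ(U\setminus W)|\le c|U|+T|W|\quad\text{for }W\subseteq U,\ |U|\le N. \tag{7}$$

For every $X\subseteq[V]$, define
$$H(X)=\min_{|U|\le N}\big\{F^\circ(U)+c|U|+T|X\triangle U|\big\}.$$
Changing one element of $X$ changes $H$ by at most $T$.

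Let $|S|\le N$. Taking $U=S$ gives $H(S)\le F^\circ(S)+c|S|$. For any $U$ with $|U|\le N$, applying (7) twice, through $U\cap S$, gives
$$F^\circ(U)\ge F^\circ(S)-c|S|-c|U|-T|S\triangle U|.$$
Hence $|H(S)-F^\circ(S)|\le c|S|$. In particular $H(\emptyset)=0$.

Define $H_B$ from $H$ as $F_B$ is defined from $F$, and set
$$\chi_{B|A}(a_j)=F_B(\{a_j\})+H_B(A_j)-H_B(A_{j-1})\in[-T,1+T].$$
The increments of $H_B$ are bounded by $T$ in absolute value, and over $A_j$ they sum to $H_B(A_j)$. Their sum over $S$ is therefore within $T|S\triangle A_j|$ of $H_B(A_j)$, which is within $T|S\triangle A_j|$ of $H_B(S)$. Thus
$$|\chi_{B|A}(S)-F_B(S)|\le c|S|+2T\min_j|S\triangle A_j|.$$

Let $\hat A$ maximize refereed strength with $\lambda=1$, and put $\hat m(B)=\hat\chi_{B|\hat A}$. With probability at least $1-\delta$, bound (2) holds both for all strength credits and for all $\chi_{B|A}$. On this event the proof of Theorem 4.2(a) gives $d(\hat A)\le3\eta+4\zeta$. Therefore
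$$|\hat m(B)-m(B)|\le c+2T(3\eta+4\zeta)+(1+2T)\zeta\le6\,\omega(\eta)+(1+10T)\zeta.$$
Finally, $T\le\omega(\eta)/\eta$.

**(c)** Run (b) with confidence parameter $\delta/n$ at each $x\in\{1,\frac12,\frac14,\dots\}$ with $x\ge10\xi'$. There are at most $n$ such values. Around the estimate for $x$, place an interval of radius $7\omega(x)+\xi'$. With probability at least $1-\delta$, for every $B$, all intervals with $x\ge\eta^*$ contain $m(B)$.

Intersect the intervals in decreasing order of $x$. Stop just before the intersection would become empty, and output any remaining point. This point lies in the interval of the grid value $x\in[\eta,2\eta)$. By concavity, its error is at most $14\,\omega(2\eta)+2\xi'\le28\,\omega(\eta)+2\xi'$. ∎

#### A.1.9 Corollary 5.1

**(a)** By (3), each one-element gain of $F^\circ$ within sets of size at most $N$ lies in $[0,(N-1)\theta]$. Also $0\le F^\circ(U)\le|U|$. This proves the upper bound.

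For $U=\{K,\dots,K+N-1\}$ and $W=\{K\}$, the difference in Definition 5.1 is
$$Nh(K)-(N-1)h(K+1)-h(K)=(N-1)\theta.$$
Use this pair with probability $N\eta$, and take $W=\emptyset$ otherwise.

**(b)** Let $|U|=s$ and $|W|=w\ge1$. The difference is the sum of $1/v$ over the pairs $u<v$ in $U$ that meet $W$. The $i$-th smallest element $v$ of $U$ satisfies $v\ge i$. It contributes at most 1 if $v\in W$, and at most $\min(w,i)/i$ otherwise. The total is at most $w(2+\ln(s/w))$. The upper bound follows because $x(2+\ln(1/x))$ is concave and increasing on $(0,1]$.

For the lower bound take $U=[N]$ and $W=[w]$ with $w=\lfloor\eta N\rfloor$. The difference is at least $\sum_{v=w+1}^Nw/v$.

**(c)** One-element gains of $F^\circ$ lie in $[0,1+\lambda]$. For the same pair $U=[N]$, $W=[w]$ with $w\ge1$, the difference is $(1+\lambda)w-1$. ∎

#### A.1.10 Proposition 5.1

**(a)** Use the identity ranking. In one world $S=[N]$. In the other, one uniformly random element is removed from $[N]$. In both, $Y$ is a uniform $k$-subset of $[N]$.

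In the second world $d\le1/(N-1)$. On average half of the answers there have filtered rank 2, so the value drops by $\theta/2$. Performing the removal with probability $(N-1)\eta$ gives the claim.

**(b)** A prefix longer than $2|S|$ has negative net benefit, so $F(S)\le|S\cap[2|S|]|$. Consequently, for $t\ge2$,
$$\mathbb E\,F(S)/|S|\le2/t\quad\text{if $S$ is a uniform $s$-subset of }[ts]. \tag{8}$$

Take disjoint blocks $X,Z$ of size $tk$, and let $A=(X,Z)$ and $B=(Z,X)$. Fix $\varepsilon\le1/2$. With probability $\varepsilon$ let $S=X$. With probability $\varepsilon$ let $S$ be a uniform $k$-subset of $Z$. Otherwise use a query on which both models are perfect.

Exchanging $X$ and $Z$ in the law of $S$ leaves the law of $(q,Y)$ unchanged. In the first world $L(A)\le\varepsilon$, while (8) gives $L(B)\ge\varepsilon(2-2/t)$. Let $t\to\infty$. ∎

#### A.1.11 Theorem 6.1

Let $N_j=kt^j$. Draw a type $j$ uniformly from $\{1,\dots,t\}$.

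- If $j<t$, let $S$ be a uniform $N_j$-subset of $[N_{j+1}]$. Model $A$ ranks $S$ first, and $B$ is the identity.
- If $j=t$, let $S$ be a uniform $N_1$-subset of $[N_t]$. Model $B$ ranks $S$ first, and $A$ is the identity.

Let $Y$ be a uniform $k$-subset of $S$. Under $A$, the positions of $Y$ form a uniform $k$-subset of $[N_j]$. Under $B$, they form a uniform $k$-subset of $[N_{j+1}]$ if $j<t$, and of $[N_1]$ if $j=t$. The two mixtures coincide, which proves statement 1.

Model $A$ is perfect with probability at least $1-1/t$. It remains to bound the value of $B$ on the types $j<t$.

- Its $\lambda$-strength is at most $2/t$, by (8).
- The expected precision at an answer in position $r$ is at most $1/r+1/t$. So its MAP is at most $1/t+(1+\ln N_{j+1})/N_{j+1}$.
- The filtered rank of a uniform answer is uniform on $[N_{j+1}-N_j+1]$. So its filtered value tends to zero when $h(r)\to0$.

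This proves statement 2.

For the variant, give type $t$ twice the weight of each other type. Statement 2 is unaffected. The law of the observed positions under $B$ is now obtained from that under $A$ by moving mass $1/(t+1)$ from the component on $[N_t]$ to the component on $[N_1]$.

On the component $[N_i]$, the reported filtered rank is uniform on $[N_i-k+1]$. The mean of a nonincreasing $h$ is strictly larger on the shorter range whenever $h$ is nonconstant on the longer one. This holds for large $t$. ∎
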